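# Sharp grouping inequalities for the $l_{1-2}$ models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Guo and Hu bounded the difference of two equally signed coefficients of an $l_{1-2}$ solution by a multiple of the distance between the corresponding columns. We prove sharp and stronger forms of this grouping effect for surjective matrices with unit columns. At stationary points we improve the constant and allow two nonzero coefficients of any signs. At global minimizers, two close active columns must both carry small coefficients. Our main theorem gives one bound for all close pairs together. Let $\gamma$ be the $l_1$ quotient constant of the matrix and let $\gamma d\le\varepsilon<2-\sqrt2$. Then, at a global minimizer $\hat\beta$, the sum of $|\hat\beta_i\hat\beta_j|$ over all pairs of columns within distance $d$ up to sign is at most $\varepsilon^2(1-\varepsilon^2/2)^{-2}\|\hat\beta\|_2^2$. This constant is best possible, and the inequality fails for local minimizers.

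*Keywords:* grouping effect, sparsity, non-convex, coherent dictionary, dependent rounding.

## §1 Introduction

Compressed sensing seeks a sparse vector $\beta^*\in\mathbb R^p$ from measurements $y=X\beta^*+z$, where $z$ is noise. Throughout, $X\in\mathbb R^{n\times p}$ is surjective, $n<p$, and the columns $x_1,\dots,x_p$ have unit length. When the columns are highly correlated, the penalty $P(\beta)=\|\beta\|_1-\|\beta\|_2$ often does better in experiments than the $l_1$ norm [6, 12]. The unconstrained $l_{1-2}$ model is

$$\min_{\beta}\ F(\beta):=\lambda P(\beta)+\tfrac12\|y-X\beta\|_2^2,\qquad\lambda>0,\tag{1.1}$$

and the constrained model is

$$\min_\beta\ P(\beta)\quad\text{subject to}\quad X\beta=y.\tag{1.2}$$

For a vector $\hat\beta\ne0$ we write $R=\|\hat\beta\|_2$, $u=\hat\beta/R$ and $r=y-X\hat\beta$. A column is *active* if its coefficient is nonzero. We also put

$$\rho_{ij}=\langle x_i,x_j\rangle,\qquad d_{ij}=\|x_i-x_j\|_2=\sqrt{2(1-\rho_{ij})},\qquad\gamma_0=\sqrt{p\,\|(XX^{\mathsf T})^{-1}\|_2}.$$

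An estimator has the grouping effect if close columns receive close coefficients. This was proved for the elastic net by Zou and Hastie [14], and without a sign condition by Zhou [13]. See [1, 4] for other convex penalties. Shen, Guo and Hu [9, Theorems 1 and 2] treated the $l_{1-2}$ models. Assuming $\hat\beta_i\hat\beta_j>0$, they proved

$$|\hat\beta_i-\hat\beta_j|\le d_{ij}\|r\|_2R/\lambda\tag{1.3}$$

for minimizers of (1.1), and

$$|\hat\beta_i-\hat\beta_j|\le d_{ij}\left(\gamma_0R+\|(XX^{\mathsf T})^{-1}\|_2\|y\|_2\right)\tag{1.4}$$

for stationary points of (1.2). We know of no later improvement of these bounds. Yin, Lou, He and Xin [12] showed that the active columns of a local minimizer are linearly independent, which excludes parallel columns but gives no estimate for nearly parallel ones. More recent work concerns NP-hardness [8] and recovery under a restricted eigenvalue condition [5].

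Our constants come from the $l_1$ quotient norm (see [11]):

$$\|z\|_X=\min\{\|v\|_1:Xv=z\},\qquad\delta_{ij}=\|x_i-x_j\|_X,\qquad\gamma=\max_{\|z\|_2=1}\|z\|_X.$$

The choice $v=X^\dagger z=X^{\mathsf T}(XX^{\mathsf T})^{-1}z$ has $\|v\|_1\le\gamma_0\|z\|_2$, so

$$\delta_{ij}\le\gamma d_{ij}\le\gamma_0d_{ij}.\tag{1.5}$$

We strengthen (1.3) and (1.4) in three steps.

1. For global minimizers of (1.1), the hypothesis $\hat\beta_i\hat\beta_j>0$ is impossible when $1-\rho_{ij}<\lambda/R$. This threshold is exact (Theorem 1). For stationary points of either model, the right side of (1.4) can be replaced by $\delta_{ij}R$. Nonzero coefficients of opposite signs cost a factor $1+\sqrt2$ (Theorem 2).
2. For global minimizers of either model, essentially the same quantity bounds the two coefficients themselves. If $\hat\beta_i\hat\beta_j>0$ and $\delta_{ij}<\sqrt2$, both have modulus at most $\delta_{ij}R/(1-\delta_{ij}^2/2)$ (Theorem 4).
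3. For global minimizers of either model and $\gamma d\le\varepsilon<2-\sqrt2$, our main result (Theorem 7) is
$$\Big(\sum_{i<j:\ 2(1-|\rho_{ij}|)\le d^2}|\hat\beta_i\hat\beta_j|\Big)^{1/2}\le\frac{\varepsilon R}{1-\varepsilon^2/2}.$$

The last bound does not depend on the number of close pairs, which may be of order $p^2$. It assumes nothing about signs, zeros or cluster structure. By (1.5), its hypothesis can be met with $d=d_{ij}$ whenever the right side of (1.4) is below $(2-\sqrt2)R$. Thus global $l_{1-2}$ minimizers put almost no weight on two close columns at once, and this explains their grouping effect.

Section 2 contains the results that follow from optimality conditions. Section 3 proves the inequalities for global minimizers, and Section 4 shows that the constants are sharp.

## §2 The grouping effect

A vector $\hat\beta\ne0$ is *stationary* if

$$X^{\mathsf T}\omega\in\partial\|\hat\beta\|_1-u.\tag{2.1}$$

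For (1.1) we require this with $\omega=r/\lambda$. For (1.2) we require it for some $\omega$, together with $X\hat\beta=y$. Every nonzero local minimizer is stationary, because it also solves the convex problem in which $\|\beta\|_2$ is replaced by its minorant $\langle u,\beta\rangle$. Condition (2.1) gives

$$\|X^{\mathsf T}\omega\|_\infty\le1,\qquad\langle x_k,\omega\rangle=\operatorname{sgn}(\hat\beta_k)(1-|u_k|)\quad\text{if }\hat\beta_k\ne0.\tag{2.2}$$

We begin with the unconstrained model. Second-order conditions have been used in a similar way for $l_q$ penalties [2].

**Theorem 1.** *Let $\hat\beta$ be a global minimizer of (1.1), and let $\hat\beta_i\hat\beta_j>0$ with $i\ne j$. Then*

$$1-\rho_{ij}\ge\lambda/R\tag{2.3}$$

*and*

$$|\hat\beta_i-\hat\beta_j|\le\frac{d_{ij}R}{\lambda}\left(\|r\|_2^2-\frac{\lambda^2(2-|u_i|-|u_j|)^2}{4-d_{ij}^2}\right)^{1/2}.\tag{2.4}$$

*If $\hat\beta$ is only a local minimizer and $\rho_{ij}\ge0$, then (2.4) still holds, and $1-\rho_{ij}^2\ge\lambda/R$.*

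*Proof.* We may assume that $a=\hat\beta_i$ and $b=\hat\beta_j$ are positive. Write $\rho=\rho_{ij}$ and $d=d_{ij}$. By (2.2),

$$\langle x_i-x_j,r\rangle=-\lambda(a-b)/R,\qquad\langle x_i+x_j,r\rangle=\lambda(2-u_i-u_j)>0.\tag{2.5}$$

Hence, for $-a\le t\le b$,

$$F(\hat\beta+t(e_i-e_j))-F(\hat\beta)=\frac{d^2t^2}2+\frac{\lambda t(a-b)}R-\lambda\Big(\sqrt{R^2+2t(a-b)+2t^2}-R\Big).$$

If $a\ne b$, the choice $t=b-a$ makes this equal to $(a-b)^2(d^2/2-\lambda/R)$. If $a=b$, it equals $t^2(d^2/2-\lambda/R)+O(t^4)$. In both cases global minimality gives (2.3).

Now let $\hat\beta$ be a local minimizer and $\rho\ge0$. The Hessian of $F$ in the coordinates $i,j$ is

$$G-\frac\lambda R(I-ww^{\mathsf T}),\qquad G=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\quad w=(u_i,u_j)^{\mathsf T}.$$

Let $q$ be a unit vector orthogonal to $w$, so that $q_1q_2<0$. Since $\|w\|_2\le1$, we have $I-ww^{\mathsf T}\succeq qq^{\mathsf T}$. Therefore $G\succeq(\lambda/R)qq^{\mathsf T}$. Testing with $(1,-1)$ excludes $\rho=1$. So $G$ is invertible, and

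$$1\ge\frac\lambda R\,q^{\mathsf T}G^{-1}q=\frac\lambda R\cdot\frac{1-2\rho q_1q_2}{1-\rho^2}\ge\frac\lambda{R(1-\rho^2)}.\tag{2.6}$$

In both settings, $x_i-x_j$ and $x_i+x_j$ are nonzero and orthogonal, with squared lengths $d^2$ and $4-d^2$. Bessel's inequality for $r$ and (2.5) give (2.4). □

**Example 1.** Let $0\le\rho<1$ and $a,b>0$. Take unit vectors $x_1,x_2\in\mathbb R^2\times\{0\}$ with inner product $\rho$, and let $x_3=x_4=e_3$. Put $\hat\beta=(a,b,0,0)$ and $y=X\hat\beta+r$, where $r\in\operatorname{span}(x_1,x_2)$ satisfies $\langle x_k,r\rangle=\lambda(1-u_k)$ for $k=1,2$.

Setting the last two coordinates of a vector to zero does not increase $F$. For $h$ supported on $\{1,2\}$ we have $\|\hat\beta+h\|_1\ge\|\hat\beta\|_1+h_1+h_2$ and $\|\hat\beta+h\|_2\le R+\langle u,h\rangle+\|h\|_2^2/(2R)$. Hence

$$F(\hat\beta+h)-F(\hat\beta)\ge\tfrac12(1-\rho-\lambda/R)\|h\|_2^2.$$

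So $\hat\beta$ is a global minimizer whenever (2.3) holds, and (2.4) is then an equality. If instead $\lambda/R<1-\rho^2$ and $b/a$ is small enough, the computation in (2.6) shows that the Hessian is positive definite, so $\hat\beta$ is a local minimizer. Both thresholds in Theorem 1 are therefore exact.

The next theorem applies to all stationary points, and by (1.5) it contains (1.4).

**Theorem 2.** *Let $\hat\beta$ be a stationary point of (1.1) or (1.2).*

*(a) If $\hat\beta_i\hat\beta_j>0$, then $|\hat\beta_i-\hat\beta_j|\le\delta_{ij}R$.*

*(b) If $\hat\beta_i\hat\beta_j<0$, then $\delta_{ij}\ge2-\sqrt2$ and $|\hat\beta_i-\hat\beta_j|\le(1+\sqrt2)\delta_{ij}R$.*

*For (1.1), both statements also hold with $d_{ij}\|r\|_2/\lambda$ in place of $\delta_{ij}$.*

*Proof.* Put $\theta=|\langle x_i-x_j,\omega\rangle|$. If $Xv=x_i-x_j$, then $\theta=|\langle v,X^{\mathsf T}\omega\rangle|\le\|v\|_1$ by (2.2). Hence $\theta\le\delta_{ij}$. For (1.1) we also have $\theta\le d_{ij}\|r\|_2/\lambda$.

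For equal signs, (2.2) gives $\theta=|\hat\beta_i-\hat\beta_j|/R$. For opposite signs it gives $\theta=2-|u_i|-|u_j|\ge2-\sqrt2$. In that case $|\hat\beta_i-\hat\beta_j|\le\sqrt2R\le(1+\sqrt2)\theta R$. □

The counterexample to dropping the sign condition in [9, Example 1] has a zero coefficient. Theorem 2 shows that, up to a constant factor, zeros are the only obstruction. The gain over (1.4) can be of order $\sqrt n$, as the next example shows.

**Example 2.** Let $n=2N$, $p\ge2\pi N$ and $x_j=x(2\pi j/p)$, where $x(\theta)=N^{-1/2}(\cos k\theta,\sin k\theta)_{k=1}^N$. Then $XX^{\mathsf T}=(p/n)I$, so the right side of (1.4) is at least $\sqrt n\,d_{ij}R$.

By linear programming duality, $\delta_{ij}=\max\{\langle x_i-x_j,\omega\rangle:\|X^{\mathsf T}\omega\|_\infty\le1\}$. For such $\omega$, the function $T(\theta)=\langle x(\theta),\omega\rangle$ is a trigonometric polynomial of degree at most $N$ with $|T|\le1$ on the grid. Bernstein's inequality $\|T'\|_\infty\le N\|T\|_\infty$ gives $\|T\|_\infty\le1+(\pi N/p)\|T\|_\infty$, so $\|T\|_\infty\le2$. For two grid points at distance $\Delta\le\pi/N$, it follows that

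$$\delta_{ij}\le2N\Delta,\qquad d_{ij}^2=\frac4N\sum_{k=1}^N\sin^2\frac{k\Delta}2\ge\frac{4N^2\Delta^2}{3\pi^2}.$$

For these pairs, Theorem 2(a) gives the dimension-free bound $6d_{ij}R$.

## §3 Global minimizers and all close pairs

A global minimizer $\hat\beta$ of either model minimizes $P$ on $\{\beta:X\beta=X\hat\beta\}$. We compare it with vectors obtained by moving coefficients onto nearby columns. For identical columns this move appears in [8]. The first lemma bounds the cost of restoring the measurements after such a move.

**Lemma 3.** *For all $c,v\in\mathbb R^p$ we have $P(c+v)\le P(c)+\|v\|_1$. Consequently, if $\hat\beta$ is a global minimizer of (1.1) or (1.2) and $\|c\|_1=\|\hat\beta\|_1$, then*

$$\|c\|_2\le R+\|X(c-\hat\beta)\|_X.\tag{3.1}$$

*Proof.* For $A\ge0$, the function $s\mapsto|s|-\sqrt{s^2+A}$ is 1-Lipschitz. Changing one coordinate at a time proves the first claim. Now choose $v$ of least $l_1$ norm with $Xv=X(\hat\beta-c)$. Then $P(\hat\beta)\le P(c+v)\le P(c)+\|X(c-\hat\beta)\|_X$, which is (3.1). □

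**Theorem 4.** *Let $\hat\beta$ be a global minimizer of (1.1) or (1.2).*

*(a) If $i\ne j$, $\hat\beta_i\hat\beta_j>0$ and $|\hat\beta_i|\ge|\hat\beta_j|$, then*

$$|\hat\beta_i|\le\delta_{ij}R+\tfrac12\delta_{ij}^2|\hat\beta_j|.\tag{3.2}$$

*(b) Let $C$ be an index set of any size with $\delta_{kl}\le\delta<2-\sqrt2$ for all $k,l\in C$. Then either at most one column in $C$ is active, or*

$$\sum_{k\in C}|\hat\beta_k|\le\frac{2\delta R}{1-\delta^2}.$$

*Proof.* (a) We may assume $a=\hat\beta_i\ge b=\hat\beta_j>0$. Applying (3.1) to $c=\hat\beta+b(e_i-e_j)$ gives $\sqrt{R^2+2ab}\le R+b\delta_{ij}$. Square and divide by $2b$.

(b) Suppose that at least two columns in $C$ are active. By Theorem 2(b), their coefficients have a common sign, say positive. Let $M$ be their sum and let $a=\hat\beta_i<M$ be the largest. Form $c$ by moving all of them to the index $i$. Then

$$\|c\|_2^2=R^2+M^2-\sum_{k\in C}\hat\beta_k^2\ge R^2+M(M-a),\qquad\|X(c-\hat\beta)\|_X\le(M-a)\delta.$$

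Squaring (3.1) and dividing by $M-a$ gives $M\le2\delta R+(M-a)\delta^2\le2\delta R+M\delta^2$. □

Summing (3.2) over many pairs loses a factor equal to their number. To avoid this, we merge all the pairs and choose the directions so that the errors in the measurements add in squares. The elementary step is that of pivotal sampling and dependent rounding [3, 10], and shifting weight within pairs goes back to Motzkin and Straus [7]. We use the fact that this step preserves the expected product of every other pair, even when the pairs overlap.

**Lemma 5.** *Let $b\in\mathbb R^p$ be nonnegative, let $E$ be any set of pairs $i<j$, and let $\kappa>0$. There is a nonnegative $c$ with $\|c\|_1=\|b\|_1$ and*

$$\|c\|_2^2-\kappa\|X(c-b)\|_2^2\ge\|b\|_2^2+\sum_{(i,j)\in E}b_ib_j(2-\kappa d_{ij}^2).\tag{3.3}$$

*Proof.* For $c\ge0$ and $E'\subset E$, define

$$\Psi(c,E')=\|c\|_2^2-\kappa\|X(c-b)\|_2^2+\sum_{(k,l)\in E'}c_kc_l(2-\kappa d_{kl}^2).$$

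Start with $c=b$ and $E'=E$. We remove the pairs from $E'$ one at a time without decreasing $\Psi$.

Let $(i,j)\in E'$. If $c_ic_j=0$, leave $c$ unchanged. Otherwise put $c'=c+\xi(e_i-e_j)$, where $\xi=c_j$ with probability $c_i/(c_i+c_j)$ and $\xi=-c_i$ otherwise. Both outcomes are nonnegative and have the same $l_1$ norm as $c$. Since $\mathbb E\xi=0$ and $\mathbb E\xi^2=c_ic_j$,

$$\mathbb E\|c'\|_2^2=\|c\|_2^2+2c_ic_j,\qquad\mathbb E\|X(c'-b)\|_2^2=\|X(c-b)\|_2^2+c_ic_jd_{ij}^2.$$

For any other pair $(k,l)$, at most one of $c'_k,c'_l$ depends on $\xi$. Hence $\mathbb E\,c'_kc'_l=c_kc_l$, and therefore

$$\mathbb E\,\Psi(c',E'\setminus\{(i,j)\})=\Psi(c,E').$$

Replace $c$ by the outcome with the larger value of $\Psi$. When $E'$ is empty we have $\Psi(c,\emptyset)\ge\Psi(b,E)$, which is (3.3). □

Fix $\Gamma\ge\gamma$ and $0<t<1$. With $s_+=\max(s,0)$, define

$$S(\beta)=\sum_{i<j}|\beta_i\beta_j|\left(2-\frac{\Gamma^2}t\big\|\operatorname{sgn}(\beta_i)x_i-\operatorname{sgn}(\beta_j)x_j\big\|_2^2\right)_+.$$

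**Proposition 6.** *For every $\beta$ there is a vector $\beta^\circ$ with $X\beta^\circ=X\beta$ and*

$$P(\beta^\circ)\le\|\beta\|_1-\sqrt{(1-t)\big(\|\beta\|_2^2+S(\beta)\big)}.\tag{3.4}$$

*In particular, every global minimizer of (1.1) or (1.2) satisfies*

$$S(\hat\beta)\le\frac t{1-t}R^2.\tag{3.5}$$

*Proof.* Changing the signs of a column and of its coefficient affects none of the quantities involved, so assume $\beta\ge0$. Apply Lemma 5 with $b=\beta$, $\kappa=\Gamma^2/t$ and $E=\{(i,j):i<j,\ \kappa d_{ij}^2<2\}$. Put $A=\|\beta\|_2^2+S(\beta)$ and $D=\|X(c-\beta)\|_2$. By (3.3) and the Cauchy–Schwarz inequality,

$$\|c\|_2\ge\sqrt{A+\Gamma^2D^2/t}\ge\sqrt{(1-t)A}+\Gamma D.$$

Choose $v$ with $Xv=X(\beta-c)$ and $\|v\|_1\le\Gamma D$, and let $\beta^\circ=c+v$. Lemma 3 gives

$$P(\beta^\circ)\le\|\beta\|_1-\|c\|_2+\Gamma D\le\|\beta\|_1-\sqrt{(1-t)A}.$$

If $\beta$ is a global minimizer, then $P(\beta)\le P(\beta^\circ)$. Hence $(1-t)A\le\|\beta\|_2^2$, which is (3.5). □

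We can now prove the main result. For $d>0$, let

$$E_d=\{(i,j):i<j,\ 2(1-|\rho_{ij}|)\le d^2\}.$$

We write $\hat\beta_I$ for the vector that agrees with $\hat\beta$ on $I$ and vanishes elsewhere.

**Theorem 7.** *Let $\hat\beta$ be a global minimizer of (1.1) or (1.2), and let $\gamma d\le\varepsilon<2-\sqrt2$. Then*

$$\Big(\sum_{(i,j)\in E_d}|\hat\beta_i\hat\beta_j|\Big)^{1/2}\le\frac{\varepsilon}{1-\varepsilon^2/2}\|\hat\beta\|_2.\tag{3.6}$$

*Moreover, there is an index set $I$ with $|\rho_{ij}|<1-d^2/2$ for all distinct $i,j\in I$, and*

$$\|\hat\beta-\hat\beta_I\|_2\le\frac{\varepsilon}{1-\varepsilon^2/2}\|\hat\beta\|_2.\tag{3.7}$$

*Proof.* Let $W$ be the sum in (3.6). Take $(i,j)\in E_d$ with both columns active. After changing the signs of $x_j$ and $\hat\beta_j$ if necessary, we have $d_{ij}\le d$, and so $\delta_{ij}\le\varepsilon<2-\sqrt2$. By Theorem 2(b), the two coefficients then have the same sign. Thus every pair that contributes to $W$ satisfies

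$$\|\operatorname{sgn}(\hat\beta_i)x_i-\operatorname{sgn}(\hat\beta_j)x_j\|_2\le d.$$

Choose $\Gamma=\varepsilon/d$ and $t=2\varepsilon^2/(2+\varepsilon^2)$. Then

$$2-\frac{\varepsilon^2}t=1-\frac{\varepsilon^2}2,\qquad\frac t{1-t}=\frac{\varepsilon^2}{1-\varepsilon^2/2}.$$

By (3.5),

$$(1-\varepsilon^2/2)W\le S(\hat\beta)\le\frac{\varepsilon^2R^2}{1-\varepsilon^2/2},$$

which proves (3.6).

For (3.7), order the indices by decreasing $|\hat\beta_k|$, breaking ties arbitrarily. Let $I$ consist of the indices that precede all their neighbours in the graph $E_d$. No pair of $E_d$ lies in $I$. Each $k\notin I$ has an earlier neighbour $l$, and $\hat\beta_k^2\le|\hat\beta_k\hat\beta_l|$. Different $k$ give different pairs, since $k$ is the later member of its pair. Hence $\|\hat\beta-\hat\beta_I\|_2^2\le W$. □

Although (1.2) is NP-hard [8], the inequality (3.5) can be enforced approximately without solving it. Take $\Gamma=\gamma_0$. Then one may use $\beta^\circ=c-X^\dagger X(c-\beta)$, where $c$ is found by at most $p(p-1)/2$ comparisons of two values of $\Psi$.

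Let $y\ne0$ and $\tau>0$. Start from $\beta=X^\dagger y$, and replace $\beta$ by $\beta^\circ$ as long as

$$S(\beta)>\Big(\frac{(1+\tau)^2}{1-t}-1\Big)\|\beta\|_2^2.$$

By (3.4), each step lowers $P$ by more than $\tau\|\beta\|_2\ge\tau\|y\|_2/\|X\|_2$. Since $P\ge0$ and $P(X^\dagger y)\le\gamma_0\|y\|_2$, the process stops at a feasible vector after at most $\gamma_0\|X\|_2/\tau$ steps.

## §4 Sharpness of the constants

One family of matrices shows that the constants in Theorems 2, 4(a) and 7 cannot be improved.

**Theorem 8.** *Let $m\ge1$ and $0<\varepsilon_0<\varepsilon$. There are a surjective matrix $X$ with unit columns and $n<p$, a number $d>0$ with $\gamma d\le\varepsilon$, and columns $x_0,x_1^\pm,\dots,x_m^\pm$ with $\|x_k^+-x_k^-\|_2=d$, for which the following holds. Let $\hat\beta$ have coefficients $a_0,a_k,b_k$ on $x_0,x_k^+,x_k^-$ and vanish elsewhere. Put $y=X\hat\beta$, $\mathbf a=(a_k)_{k=1}^m$ and $\mathbf b=(b_k)_{k=1}^m$.*

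*(a) If $\varepsilon_0<\sqrt2$, $a_k=b_k=a>0$ for $1\le k\le m$, and $\sqrt m\,a<\varepsilon_0R/(1-\varepsilon_0^2/2)$, then $\hat\beta$ is the unique global minimizer of (1.2).*

*(b) If $m=1$ and $0<b_1\le a_1\le\varepsilon_0R+\varepsilon_0^2b_1/2$, then $\hat\beta$ is a global minimizer of (1.2).*

*(c) If $\mathbf a$ and $\mathbf b$ are positive and $\|\mathbf a-\mathbf b\|_2<\varepsilon_0R$, then $\hat\beta$ is a local minimizer of (1.2).*

*(d) If $m=1$, $\varepsilon_0\ge2-\sqrt2$ and $(a_0,a_1,b_1)=(0,1,-1)$, then $\hat\beta$ is a global minimizer of (1.2).*

*Proof.* **The matrix.** Choose $0<\eta<1/2$ and $N\ge2$ with $(1-N^{-1/2})(1-2\eta)\varepsilon\ge\varepsilon_0$. Let $V$ be a Euclidean space with orthonormal basis $g_1,\dots,g_m$. Let $\Omega\subset V$ be a finite set of unit vectors such that $\operatorname{conv}(\pm\Omega)$ contains the ball of radius $1-\eta$.

Take $\mathbb R^n$ to be the orthogonal sum of $V$, a space with orthonormal basis $f_0,\dots,f_m$, and spaces $Z_w$ of dimension $N-1$, one for each $w\in\Omega$. Let $z_{w,1},\dots,z_{w,N}\in Z_w$ be the unit vertices of a centred regular simplex. Up to a scalar, their only linear relation is $\sum_lz_{w,l}=0$.

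Let $L\ge\max(2,\varepsilon)$ and $d=(1-2\eta)\varepsilon/L$. The columns of $X$ are

$$x_0=f_0,\qquad x_k^\pm=\sqrt{1-d^2/4}\,f_k\pm\frac d2g_k,\qquad x_{w,l}=\frac wL+\sqrt{1-L^{-2}}\,z_{w,l}.$$

They have unit length, and $p-n=|\Omega|$.

Since $w=(L/N)\sum_lx_{w,l}$, every $z\in V$ satisfies $\|z\|_X\le L\|z\|_2/(1-\eta)$. The vector $f_k$ is a multiple of $x_k^++x_k^-$ for $k\ge1$, and $z_{w,l}$ is a multiple of $x_{w,l}-N^{-1}\sum_{l'}x_{w,l'}$. This gives $\|f_k\|_X\le2$ and $\|z_{w,l}\|_X\le4$. The vectors $f_k$ and $z_{w,l}$ span $V^\perp$ and do not depend on $L$. So $X$ is surjective, and $\gamma\le L/(1-\eta)+C_0$ with $C_0$ independent of $L$. We fix $L$ so large that

$$\gamma d\le\frac{1-2\eta}{1-\eta}\,\varepsilon+C_0d\le\varepsilon.$$

**The null space.** A vector $h\in\ker X$ has entry $0$ on $x_0$, entries $\pm t_k$ on $x_k^\pm$, and entries $v_w/N$ on $x_{w,l}$, where

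$$\sum_wv_ww=-Ld\sum_kt_kg_k.$$

In particular, $\|v\|_1\ge Ld\|t\|_2$. The entries of $h$ on the columns $x_{w,l}$ add $\|v\|_1$ to the $l_1$ norm of $\hat\beta+h$, and at most $\|v\|_1/\sqrt N$ to its $l_2$ norm. Since $(1-N^{-1/2})Ld\ge\varepsilon_0$, we obtain $P(\hat\beta+h)-P(\hat\beta)\ge\varphi(t)$, where

$$\varphi(t)=\sum_{k=1}^m\big(|a_k+t_k|+|b_k-t_k|-|a_k|-|b_k|\big)+\varepsilon_0\|t\|_2+R-\sqrt{R^2+2\langle t,\mathbf a-\mathbf b\rangle+2\|t\|_2^2}.$$

The inequality is strict if $t=0$ and $h\ne0$.

**(a)** Let $\bar t$ be the projection of $t$ onto $[-a,a]^m$. The sum in $\varphi$ equals $2\|t-\bar t\|_1$, and the square root is $\sqrt2$-Lipschitz in $t$. Hence

$$\varphi(t)\ge\varepsilon_0\|\bar t\|_2+R-\sqrt{R^2+2\|\bar t\|_2^2}.$$

The right side is positive when $0<\|\bar t\|_2<\varepsilon_0R/(1-\varepsilon_0^2/2)$. This holds for every $t\ne0$, because $\|\bar t\|_2\le\sqrt m\,a$.

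**(b)** The function $\varphi$ is concave on each of the four intervals determined by $-a_1$, $0$ and $b_1$, and it tends to $+\infty$ as $|t|\to\infty$. We have $\varphi(0)=0$ and

$$\varphi(-a_1)\ge\varphi(b_1)=\varepsilon_0b_1+R-\sqrt{R^2+2a_1b_1}\ge0.$$

Hence $\varphi\ge0$ everywhere.

**(c)** For small $t$ the sum in $\varphi$ vanishes, and

$$\varphi(t)\ge\big(\varepsilon_0-\|\mathbf a-\mathbf b\|_2/R\big)\|t\|_2-\|t\|_2^2/R\ge0.$$

**(d)** Here $\varphi(t)=(2-\sqrt2)(|1+t|-1)+\varepsilon_0|t|\ge0$. □

Suppose that $\varepsilon<2-\sqrt2$. Then $\varepsilon/(1-\varepsilon^2/2)<1/\sqrt2$, so every $a$ allowed in (a) can be realized by taking $a_0=\sqrt{R^2-2ma^2}$. The left sides of (3.6) and (3.7) are at least $\sqrt m\,a$. Letting $\varepsilon_0\uparrow\varepsilon$ shows that both inequalities are sharp for every such $\varepsilon$, with the weight spread equally over any prescribed number $m$ of pairs.

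They are also sharp for (1.1). The function $P(\beta)+\|X\beta\|_2$ is positively homogeneous and positive on the unit sphere. Hence global minimizers $\beta_\lambda$ of (1.1) exist, and the bounds $P(\beta_\lambda)\le P(\hat\beta)$ and $\|X\beta_\lambda-y\|_2^2\le2\lambda P(\hat\beta)$ keep them bounded as $\lambda\to0$. Every limit point solves (1.2), so $\beta_\lambda\to\hat\beta$ by the uniqueness in (a).

For the constrained model, letting $\varepsilon_0\uparrow\varepsilon$ in (b) shows that (3.2) is sharp. In the same way, (c) and (d) show that the constants $1$, $2-\sqrt2$ and $1+\sqrt2$ in Theorem 2 are sharp.

Finally, take $a_0=0$ and $\mathbf a=\mathbf b$ in (c). This gives a local minimizer for which the sum in (3.6) is at least $R^2/2$, however small $\varepsilon$ is. Global minimality therefore cannot be weakened to local minimality in Theorem 7.
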